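# Bounded Eigenfunctions and the Value of Unlabeled Data in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2012) regress noiseless labels on the top eigenfunctions of a kernel integral operator, and remark that only the eigenfunctions in use need to be bounded. We show that the number of bounded eigenfunctions decides whether unlabeled data help. Suppose the eigenvalues decay as $j^{-p}$, the desired squared error is $O(s^{-p})$, and the first $m\ge s$ eigenfunctions are bounded. For failure probability $\delta\le 1/s$, we prove that $s\ln(1/\delta)$ labels and $s^{2p+1}/m^{2p-1}$ examples in total are necessary and jointly sufficient, up to constant factors. When $m=s$, every supervised learner therefore needs order $s^2$ labels, while order $s\ln s$ suffice with unlabeled data. The advantage disappears once $m$ reaches $s^{2p/(2p-1)}$.

## 1. Introduction

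To establish that unlabeled data help, one needs a semi-supervised upper bound and a supervised lower bound for the same problems. Such pairs are known under cluster and manifold assumptions (Singh et al., 2008; Niyogi, 2013) and for several classification problems (Golovnev et al., 2019; Göpfert et al., 2019; Dughmi & Pour, 2026). Ji et al. (2012) sought an advantage from spectral assumptions instead. Their algorithm, SSSL, runs least squares on the top eigenfunctions of the empirical integral operator. With eigenvalues at most $j^{-p}$ and bounded eigenfunctions, they obtain squared error $O(s^{-p})$ from about $s^{2p/(p-1)}$ labels, at least $s^{2p}$ examples in total, and an eigengap condition.

Their supervised benchmark, however, is a rate for noisy labels, and their labels are noiseless. If *all* eigenfunctions are bounded, noiseless kernel ridge regression already needs only $s$ labels, up to logarithms (Long et al., 2024). Results of this type control the whole Mercer expansion pointwise (see also Barzilai & Shamir, 2024), or use the eigenfunctions to choose the sample (Krieg & Ullrich, 2021). Least squares in a known basis needs a bound only on that basis (Cohen et al., 2013), and Remark 2 of Ji et al. makes this point for SSSL. This leaves open whether a supervised learner can also dispense with the remaining eigenfunctions. In a recent extension of SSSL, Kim & Kim (2026) obtain upper bounds that improve with unlabeled data, but explicitly do not claim that the gap is intrinsic.

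We settle the question by determining the labeled and total sample complexities when only the first $m$ eigenfunctions are bounded. The lower bound holds for all learners. It shows that the eigenfunction method can beat every supervised method almost quadratically. The matching upper bound shows that no larger gain is possible, and it needs no eigengap. To our knowledge, both the separation and the threshold in $m$ are new.

Several ingredients have precedents. A high-dimensional spectral tail is known to shrink ridge estimators, and the shrinkage can sometimes be undone (Tsigler & Bartlett, 2023; Freeman, 2025; Ranade & Sahai, 2026). Our example concentrates the entire tail in one small region, where it creates a problem resembling high-dimensional Gaussian classification (see Ţifrea et al., 2023). Our algorithm uses Nyström landmarks (Rudi et al., 2015), and its analysis adapts a trimming argument from robust mean estimation (Diakonikolas et al., 2020).

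Section 2 describes the algorithm and the example. Section 3 states the bounds, Section 4 proves them, and Section 5 concludes.

## 2. Algorithm and a Hard Example

Let $\kappa$ be a Mercer kernel on a compact subset of a Euclidean space, with $\kappa(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. A learner receives $N$ independent inputs from a distribution $P$, and the labels $f(x)$ of the first $n\le N$. It is *supervised* if $n=N$. It knows the kernel and the numerical parameters in our assumptions, but is not told $f$, $P$, or the support of $P$.

We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm. The operator $Lh=\mathrm E_x[\kappa(x,\cdot)h(x)]$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $L^2(P)$-orthonormal eigenfunctions $\phi_j$. If its rank is finite, later terms are taken to be zero.

For $a\in\mathbb R^q$ and $J\subseteq[q]$, put $\|a\|_J^2=q^{-1}\sum_{i\in J}a_i^2$ and $\|a\|_q=\|a\|_{[q]}$. Applied to a function, these norms refer to its values on the pool $x_1,\dots,x_q$ defined below.

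### 2.1. An algorithm with optimal sample complexity

The algorithm expands its predictor over landmarks that are independent of the points where it is fitted. It then replaces the design matrix by a nearby matrix in which no row has large leverage, so that few labels suffice.

---

**Algorithm 1**

**Input:** the data and parameters $\varepsilon,\mu,d$. Set $\theta=\theta_0/d$, where $\theta_0$ is an absolute constant fixed in Section 4.1.

1. Let $q=\lfloor N/2\rfloor$ and $b=\lfloor n/2\rfloor$. Draw $i_1,\dots,i_b$ independently and uniformly from $[q]$. Without looking at their values, arrange $2q$ examples as a pool $x_1,\dots,x_q$ and landmarks $z_1,\dots,z_q$, with labeled examples in the pool positions $i_1,\dots,i_b$. For $c\in\mathbb R^q$, define
$$h_c=\frac1q\sum_{l=1}^q c_l\,\kappa(z_l,\cdot),\qquad \nu(c)^2=\varepsilon^4\|c\|_q^2+\mu\|h_c\|_{\mathcal H}^2 .$$

2. Using only $(x_i)$ and $(z_l)$, choose $J\subseteq[q]$ with $|J^c|\le66\theta q$ and $A\in\mathbb R^{q\times q}$ such that, for every $c$,
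$$\|Ac-h_c\|_J\le15\,\nu(c),\tag{1}$$
$$\max_i\,(Ac)_i^2\le3d\left(\|Ac\|_q^2+\nu(c)^2\right).\tag{2}$$
If there is no such pair, output $0$.

3. With $\ell(t)=\min(t^2,\varepsilon^2/\theta)$, let $\widehat c$ minimize
$$F(c)=\frac1b\sum_{t=1}^b\ell\big(f(x_{i_t})-(Ac)_{i_t}\big)+\nu(c)^2 .$$

**Output:** $\widehat g=h_{\widehat c}$.

---

All choices follow fixed measurable rules. Steps 2 and 3 are nonconvex, and we make no claim about their running time. Remark 2 gives a closed-form version for the supervised case.

### 2.2. A hard example

Let $p>2$ and $C\ge1$, and let $k$ be a power of two with $4\le k\le m$. Put
$$\eta^2=k^{1-p},\qquad \rho^2=km(2m)^{-p}.$$
We use the linear kernel on the unit ball of $\mathbb R^{2m}=\mathbb R^{m+1}\times\mathbb R^{k-1}\times\mathbb R^{m-k}$.

Each unit vector $u\in\mathbb R^{m+1}$ defines a distribution $P_u$. With probability $1-C^{-2}$, set $x=0$. Otherwise draw, independently and uniformly, a *cell* $T\in\{0,\dots,k-1\}$, a sign $\sigma$, a vector $\xi\in\{\pm1\}^{m-k}$, and a unit vector $w\in u^\perp\subset\mathbb R^{m+1}$. Set
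$$x=\begin{cases}C\,(\sigma\eta u+\rho w,\ 0,\ m^{-p/2}\xi),&T=0,\\ C\,(0,\ \sigma\eta e_T,\ m^{-p/2}\xi),&T\ge1.\end{cases}$$
Then $|x|^2\le3C^2k^{2-p}$, which is at most $1$ for large $k$. Let $(H_{jT})$ be a $k\times k$ Hadamard matrix. Computing $\mathrm E[xx^\top]$ gives the following spectrum.

| Indices | Eigenvalue | Directions | Eigenfunctions at $x\ne0$ |
|---|---|---|---|
| $1,\dots,k$ | $k^{-p}$ | $u,e_1,\dots,e_{k-1}$ | $C\sigma H_{jT}$ |
| $k+1,\dots,m$ | $m^{-p}$ | third block | $C\xi_{j-k}$ |
| $m+1,\dots,2m$ | $(2m)^{-p}$ | $u^\perp$ in the first block | zero outside cell $0$ |

Thus $\lambda_j\le j^{-p}$, and the first $m$ eigenfunctions are bounded by $C$.

The target is $f_u(x)=\langle(u,0,0),x\rangle$. It equals $C\sigma\eta$ on cell $0$, which has probability $\tau=1/(C^2k)$, and it vanishes elsewhere. Hence $\|f_u\|_{\mathcal H}=1$ and $\|f_u\|_P^2=k^{-p}$.

Given the marginal, SSSL with $k$ eigenfunctions recovers $f_u$ exactly once every cell contains a label. With probability $1-\delta$, this happens after $C^2k\ln(k/\delta)$ labels. We will see that a supervised learner needs order $k$ labels *per cell* when $m$ is comparable to $k$.

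## 3. Sample Complexity Bounds

Fix $p>2$, $C\ge1$, and an integer $s\ge2$, and set $\varepsilon^2=s^{-p}$. We use three assumptions.

- **A0** *Approximation.* Some $g$ with $\|g\|_{\mathcal H}\le1$ satisfies $\|f-g\|_P\le\varepsilon$.
- **A1** *Eigenvalue decay.* $\lambda_j\le j^{-p}$ for all $j$.
- **A2($m$)** *Bounded leading eigenfunctions.* The eigenfunctions can be chosen so that $|\phi_j|\le C$ on the support of $P$ for all $j\le m$.

We have set the constants $a$ and $R$ of Ji et al. to one. By rescaling, Corollary 1 and Theorem 2 extend to general $a,R$ with $s=(aR/\varepsilon)^{2/p}$. We do not need their sup-norm condition on $f-g$.

### 3.1. Upper bound

The upper bound holds under two weaker spectral conditions, with parameters $\mu>0$, $r\ge0$, $d\ge2$, and a finite $m$.

- **H1** *Small tail on average.* $\lambda_{m+1}\le\mu\le\varepsilon^2$ and $\mu\sum_{j>m}\lambda_j\le r\varepsilon^4$.
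- **H2** *Bounded leverage of the head.* $\sum_{j\le m}\min(1,\lambda_j/\varepsilon^2)\,\phi_j(x)^2\le d$ almost surely.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Assume **A0**, **H1** and **H2**, and let $0<\delta\le1/4$. If*
$$n\ge Kd\ln(d/\delta)\qquad\text{and}\qquad N\ge Kdr,$$
*then Algorithm 1 satisfies $\|\widehat g-f\|_P^2\le K\varepsilon^2$ with probability at least $1-\delta$.*

Under **A1** and **A2($m$)** with $m\ge s$, we have $\sum_{j>m}\lambda_j\le m^{1-p}$ and $\sum_j\min(1,(s/j)^p)\le2s$. We may therefore take $\mu=m^{-p}$, $r=s^{2p}/m^{2p-1}$ and $d=2C^2s$.

**Corollary 1.** *Under **A0**, **A1** and **A2($m$)** with $m\ge s$, the conclusion of Theorem 1 holds whenever*
$$n\ge2KC^2s\ln\frac{2C^2s}{\delta}\qquad\text{and}\qquad N\ge2KC^2\,\frac{s^{2p+1}}{m^{2p-1}} .$$

**Remark 1** Ignoring logarithms, this lowers the label requirement of Ji et al. from $s^{2p/(p-1)}$ to $s$. It lowers the total sample requirement from at least $s^{2p}$ to at most $s^2$.

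**Remark 2** When $n=N$, Steps 2 and 3 can be replaced by minimizing the quadratic $\|f-h_c\|_q^2+\nu(c)^2$. Under the conditions of Theorem 1 with $\delta=1/20$, this estimator has squared error $O(\varepsilon^2)$ with probability at least $0.9$. The proof is at the end of Section 4.1.

### 3.2. Lower bounds

Fix $B\ge1$ and $0<\delta\le1/4$. A learner *succeeds* if, on every problem satisfying **A0**, **A1** and **A2($m$)**, it achieves $\|\widehat g-f\|_P^2\le B\varepsilon^2$ with probability at least $1-\delta$. Learners may be randomized and may output arbitrary functions. Below, $c_0>0$ depends only on $p$ and $B$, and $s$ is sufficiently large in terms of $p$, $B$ and $C$.

**Theorem 2.** *Let $m\ge s$. Every learner that succeeds has*
$$n\ge c_0C^2s\ln\frac1\delta\qquad\text{and}\qquad N\ge c_0C^2\,\frac{s^{2p+1}}{m^{2p-1}} .$$
*This holds even for the linear kernel and targets with $\|f\|_{\mathcal H}\le1$.*

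The standard kernel methods need more. Let $\widehat L_N$ be the empirical integral operator. Call a supervised learner a *spectral filter* if, for $f\in\mathcal H$, it returns $\varphi(\widehat L_N)f$, where $\varphi$ may depend on the data, $0\le\varphi\le1$, and $\varphi(0)=0$. Examples are kernel ridge regression with any positive ridge, minimum-norm interpolation, and SSSL with $n=N$.

**Proposition 1.** *Let $m\ge s$. Every spectral filter that succeeds has $N\ge c_0C^2s^{p+1}/m^{p-1}$.*

The condition $m\ge s$ cannot be relaxed by more than a constant factor.

**Proposition 2.** *If $2\le m\le s(2B)^{-1/p}-1$, every learner that succeeds has $n\ge c_0s^p\ln(1/\delta)$, whatever $N$ is. For $B\ge K$, a supervised learner succeeds with $O(s^p\ln(s^p/\delta))$ labels under **A0** and **A1** alone.*

**Remark 3** For fixed $B\ge K$ and $\delta\le1/s$, these results determine the optimal number of labels up to factors depending only on $p$ and $B$.

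| Bounded eigenfunctions | Supervised | With enough unlabeled data |
|---|---|---|
| $2\le m\le s(2B)^{-1/p}-1$ | $s^p\ln(1/\delta)$ | $s^p\ln(1/\delta)$ |
| $m\ge s$ | $C^2\big(s\ln(1/\delta)+s^{2p+1}/m^{2p-1}\big)$ | $C^2s\ln(1/\delta)$ |

Take $\delta=1/s$ and $m=\lceil s^\alpha\rceil$ with $\alpha>0$. Unlabeled data then save an unbounded factor if and only if
$$1\le\alpha<\frac{2p}{2p-1}.$$
The largest saving is $\Theta(s/\ln s)$, at $\alpha=1$.

**Remark 4** Ji et al. use $s^{p/(p-1)}$ eigenfunctions. This lies beyond the range in Remark 3, so bounding just those eigenfunctions already removes the minimax advantage. For $2p/(2p-1)\le\alpha<p/(p-1)$, Proposition 1 shows that a semi-supervised learner still beats every spectral filter by a polynomial factor. In that range, a better supervised learner closes the gap.

## 4. Analysis

### 4.1. Analysis of the upper bound

We use three standard facts.

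- **F1.** Let $Z=\sup_h\sum_l h(X_l)$, where the $X_l$ are independent and $h$ ranges over a countable class of $[0,1]$-valued functions. Then $\Pr(Z>2\mathrm EZ+t)\le e^{-t}$. Indeed, $Z$ is self-bounding, so $\ln\mathrm Ee^Z\le(e-1)\mathrm EZ$ (Boucheron et al., 2013, Theorem 6.12).
- **F2.** Let $Y_1,\dots,Y_q$ be i.i.d. Euclidean vectors with $|Y_l|^2\le D$, $D\ge2$, and $\mathrm EY_lY_l^\top\preceq I$. There is an absolute $K_0$ such that, if $\delta\le1/2$ and $q\ge K_0D\ln(D/\delta)$, then $q^{-1}\sum_lY_lY_l^\top$ is within $1/4$ of its mean in operator norm with probability at least $1-\delta$. This follows from the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7).
- **F3.** For i.i.d. vectors $\psi_1,\dots,\psi_q$ in a separable Hilbert space and an $M$-Lipschitz function $\omega$, symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give
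$$\mathrm E\sup_{\|v\|\le1}\sum_l\big[\omega(\langle v,\psi_l\rangle)-\mathrm E\,\omega(\langle v,\psi_l\rangle)\big]\le2M\sqrt{q\,\mathrm E\|\psi_1\|^2}.$$

The tail eigenfunctions are controlled only through second moments. We handle them by discarding a few points, using a variant of the stability argument of Diakonikolas et al. (2020).

**Lemma 1.** *Let $\psi_1,\dots,\psi_q$ be i.i.d. in a separable Hilbert space, with $\mathrm E\langle v,\psi_1\rangle^2\le\|v\|^2$ for all $v$ and $\mathrm E\|\psi_1\|^2\le\theta q$. With probability at least $1-e^{-\theta q}$, there is $S\subseteq[q]$ with $|S^c|\le66\theta q$ such that*
$$\frac1q\sum_{l\in S}\langle v,\psi_l\rangle^2\le66\|v\|^2\quad\text{for all }v.$$

**Proof of Lemma 1** Let $Z=\sup_{\|v\|\le1}\sum_l\min(\theta\langle v,\psi_l\rangle^2,1)$. By F3 with $M=2\sqrt\theta$, we have $\mathrm EZ\le5\theta q$. By F1, $Z\le11\theta q$ with the stated probability.

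Let $X$ be a positive semidefinite operator of trace one on the span of the $\psi_l$, with eigenvalues $t_j$ and orthonormal eigenvectors $v_j$. For independent random signs $\epsilon_j$, the vector $v=\sum_j\epsilon_j\sqrt{t_j}\,v_j$ has norm one. For each $l$ we can write $\langle v,\psi_l\rangle^2=\langle\psi_l,X\psi_l\rangle Y$, where $Y\ge0$, $\mathrm EY=1$ and $\mathrm EY^2\le3$.

Since $\min(Y,1)\ge(6Y-Y^2)/9$, we have $\mathrm E\min(Y,1)\ge1/3$. Also $\min(aY,1)\ge\min(a,1)\min(Y,1)$ for $a\ge0$. Averaging over the signs therefore gives
$$\sum_l\min(\theta\langle\psi_l,X\psi_l\rangle,1)\le3Z.$$
By the minimax theorem,
$$\min_{w\in[0,1]^q}\Big\{\theta\Big\|\sum_lw_l\,\psi_l\otimes\psi_l\Big\|+\sum_l(1-w_l)\Big\}=\max_X\sum_l\min(\theta\langle\psi_l,X\psi_l\rangle,1)\le33\theta q .$$
Take $S=\{l:w_l\ge1/2\}$ for a minimizer $w$. □

We now fix notation. For $h\in\mathcal H$, let the *head* $h^0$ be its $\mathcal H$-orthogonal projection onto $\operatorname{span}(\phi_1,\dots,\phi_m)$, and let $h^1=h-h^0$ be its *tail*. The functions $\sqrt{\lambda_j}\phi_j$ are orthonormal in $\mathcal H$, and **H1** gives
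$$\|h_c^1\|_P^2\le\mu\|h_c^1\|_{\mathcal H}^2\le\nu(c)^2.\tag{3}$$
For $j\le m$, put $\Phi_j=\min(1,\sqrt{\lambda_j}/\varepsilon)\,\phi_j$. Then $|\Phi|^2\le d$ and $\mathrm E\Phi\Phi^\top\preceq I$. Moreover,
$$h_c^0=\gamma(c)^\top\Phi,\qquad \gamma_j(c)=\max(\lambda_j,\varepsilon^2)\,\frac1q\sum_lc_l\Phi_j(z_l).$$
A prime denotes the coordinates with $\lambda_j>\varepsilon^2$, and a double prime denotes the other coordinates $j\le m$. In particular, $\mathrm E\Phi'\Phi'^\top=I$.

Set $K_1=140000$ and $\theta_0=1/(24K_1)$, so that $132\theta d\le1/4$. The proof invokes F1, F2 or Lemma 1 eight times in total. For $K$ large enough, $\theta q\ge r$ and each invocation fails with probability at most $\delta/8$.

The landmarks, the pool and the indices $(i_t)$ are mutually independent. The next three lemmas expose them in that order, each conditionally on the earlier conclusions.

**Lemma 2.** *With probability at least $1-3\delta/8$ over the landmarks:*

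*(a) $|\gamma''(c)|^2\le\frac54\varepsilon^4\|c\|_q^2\le\frac54\nu(c)^2$ for all $c$;*

*(b) the quadratic form $c\mapsto\|h_c^1\|_P^2$ has trace at most $3\theta q$ on the Euclidean space $(\mathbb R^q,\nu)$;*

*(c) some $c^*$ satisfies $\nu(c^*)\le12\varepsilon$ and $\|h_{c^*}-f\|_P\le28\varepsilon$.*

**Lemma 3.** *With probability at least $1-2\delta/8$ over the pool, Step 2 is feasible and the following hold for all $c$. For one set $J^*$ omitting at most $66\theta q$ indices,*
$$\|h_c^1\|_{J^*}\le15\,\nu(c).\tag{4}$$
*For every set $U\subseteq[q]$ omitting at most $132\theta q$ indices,*
$$|\gamma(c)|^2\le3\big(\|h_c^0\|_U^2+\nu(c)^2\big).\tag{5}$$

**Lemma 4.** *Except on a further event of probability at most $3\delta/8$, the vector $\Delta=\widehat c-c^*$ satisfies $\|A\Delta\|_q^2+\nu(\Delta)^2\le8K_1\varepsilon^2$.*

**Proof of Theorem 1** Let $U=J\cap J^*$. By (1), (4) and Lemma 4,
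$$\|h_\Delta^0\|_U\le\|A\Delta\|_q+30\,\nu(\Delta)=O(\varepsilon).$$
Then (5) gives $|\gamma(\Delta)|=O(\varepsilon)$. By (3) and Lemma 2(c),
$$\|\widehat g-f\|_P\le|\gamma(\Delta)|+\nu(\Delta)+28\varepsilon=O(\varepsilon),$$
with absolute constants throughout. □

**Proof of Lemma 2** By F2, the matrix $q^{-1}\sum_l\Phi(z_l)\Phi(z_l)^\top$ is within $1/4$ of its mean. Its norm is thus at most $5/4$, which gives (a).

For (b), let $\psi_l=(\sqrt\mu/\varepsilon^2)\,\kappa(z_l,\cdot)^1$. By **H1**, we have $\mathrm E\langle v,\psi_l\rangle^2\le\|v\|_{\mathcal H}^2$ and $\mathrm E\|\psi_l\|_{\mathcal H}^2\le r\le\theta q$. Let $V_{ll'}=\langle\psi_l,\psi_{l'}\rangle/q$. Then
$$\|h_c^1\|_P^2\le\mu\|h_c^1\|_{\mathcal H}^2=\frac{\varepsilon^4}{q}c^\top Vc,\qquad \nu(c)^2\ge\frac{\varepsilon^4}{q}c^\top(I+V)c .$$
The trace in (b) is therefore at most $\operatorname{tr}V(I+V)^{-1}$. Since $V(I+V)^{-1}$ is dominated by both $I$ and $V$, this is at most $\sum_l\min(1,V_{ll})$. The summands are independent, and their sum has mean at most $\theta q$. Now F1 gives (b).

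For (c), take the set $S$ given by Lemma 1 for these $\psi_l$. Then
$$G:=\frac1q\sum_{l\in S}\Phi'(z_l)\Phi'(z_l)^\top\succeq\Big(\frac34-66\theta d\Big)I\succeq\frac12I .$$
Let $g'=\sum_{\lambda_j>\varepsilon^2}a_j\phi_j$ be the projection of $g$ onto the primed eigenfunctions, so that $\|g'\|_{\mathcal H}\le1$ and $\|g-g'\|_P\le\varepsilon$. The vector $\beta=(a_j/\lambda_j)$ satisfies $|\beta|^2\le\varepsilon^{-2}$. Define
$$c_l^*=\mathbf 1\{l\in S\}\,\Phi'(z_l)^\top G^{-1}\beta .$$
Then $\gamma'(c^*)=(a_j)$ and $\|c^*\|_q^2=\beta^\top G^{-1}\beta\le2/\varepsilon^2$. By (a) and the choice of $S$,
$$\|h_{c^*}^0\|_{\mathcal H}^2\le1+\frac{|\gamma''(c^*)|^2}{\varepsilon^2}\le\frac72,\qquad \mu\|h_{c^*}^1\|_{\mathcal H}^2\le66\varepsilon^4\|c^*\|_q^2\le132\varepsilon^2 .$$
Since $\mu\le\varepsilon^2$, it follows that $\nu(c^*)^2\le138\varepsilon^2$. Finally,
$$\|h_{c^*}-f\|_P\le\|g'-f\|_P+|\gamma''(c^*)|+\|h^1_{c^*}\|_P\le28\varepsilon.\qquad\square$$

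**Proof of Lemma 3** Let $\chi(x)$ represent the functional $c\mapsto h_c^1(x)$ in $(\mathbb R^q,\nu)$. By (3) and Lemma 2(b), Lemma 1 applies to the vectors $\chi(x_i)/\sqrt3$. This gives (4), since $3\cdot66\le15^2$.

By F2, the matrix $q^{-1}\sum_i\Phi(x_i)\Phi(x_i)^\top$ is within $1/4$ of its mean. Removing the indices outside $U$ changes it by at most $132\theta d\le1/4$. Hence
$$\|h_c^0\|_U^2\ge|\gamma'(c)|^2-\tfrac12|\gamma(c)|^2=\tfrac12|\gamma(c)|^2-|\gamma''(c)|^2,$$
and Lemma 2(a) gives (5).

For feasibility, take $J=J^*$ and $(Ac)_i=h_c^0(x_i)$. Then (1) is (4). Condition (2) follows from $h_c^0(x_i)^2\le d|\gamma(c)|^2$ and (5) with $U=[q]$. □

**Proof of Lemma 4** We first bound $F(c^*)$. The vector $c^*$ does not depend on the pool, and $\theta\ell/\varepsilon^2$ takes values in $[0,1]$. So F1 gives
$$\frac1q\sum_i\ell\big(f(x_i)-h_{c^*}(x_i)\big)\le(2\cdot28^2+1)\varepsilon^2 .$$
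Whichever feasible pair $(J,A)$ was chosen, (1) gives
$$\frac1q\sum_i\ell\big(h_{c^*}(x_i)-(Ac^*)_i\big)\le(180^2+66)\varepsilon^2 .$$
Since $\ell(t+t')\le2\ell(t)+2\ell(t')$, the pool average of $\ell(f(x_i)-(Ac^*)_i)$ is at most $68070\,\varepsilon^2$. Applying F1 to the random indices yields
$$F(\widehat c)\le F(c^*)\le(2\cdot68070+1+144)\varepsilon^2\le K_1\varepsilon^2.\tag{6}$$

Put $Q(c)=\|Ac\|_q^2+\nu(c)^2$. In the Euclidean norm $\sqrt Q$, each functional $c\mapsto(Ac)_i$ has squared norm at most $3d$, by (2). Their second moment is dominated by the identity. By F2,
$$\frac1b\sum_t(Ac)_{i_t}^2+\nu(c)^2\ge\frac34Q(c)\quad\text{for all }c.\tag{7}$$

Call $t$ *truncated* if its loss equals $\varepsilon^2/\theta$ at $\widehat c$ or at $c^*$. By (6), there are at most $2K_1\theta b$ such $t$. By (2), they contribute at most $6K_1\theta d\,Q(\Delta)=Q(\Delta)/4$ to the left side of (7) at $c=\Delta$. The other terms, together with $\nu(\Delta)^2$, contribute at most $2F(\widehat c)+2F(c^*)\le4K_1\varepsilon^2$. Thus $Q(\Delta)\le8K_1\varepsilon^2$. □

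**Proof of Remark 2** Let $\widetilde c$ minimize the quadratic and put $\Delta=\widetilde c-c^*$. Comparing with $c^*$ gives
$$\|h_\Delta\|_q^2+\nu(\Delta)^2\le4\big(\|f-h_{c^*}\|_q^2+\nu(c^*)^2\big).$$
By Lemma 2(c) and Markov's inequality, the right side is $O(\varepsilon^2)$ with probability at least $0.95$ over the pool. By (4), $\|h_\Delta^0\|_{J^*}\le\|h_\Delta\|_q+15\nu(\Delta)$. Conclude as in Theorem 1, with $U=J^*$. □

### 4.2. Analysis of the lower bounds

We use the example of Section 2.2, with $k$ the largest power of two satisfying $k^{-p}\ge8B\varepsilon^2$. Then
$$\frac{s}{2(8B)^{1/p}}<k\le s,\qquad \zeta:=\frac{\eta^2}{\rho^2}=\frac1m\Big(\frac{2m}{k}\Big)^p\ge\frac1m .\tag{8}$$
Lemma 5 is a moment computation. Lemma 6 uses it to bound how much $t$ labeled points of cell $0$ reveal about the sign of a new point.

**Lemma 5.** *Let $m\ge4$ and $1\le t\le m/2$. Let $W$ be the Gram matrix of independent uniform unit vectors $w_1,\dots,w_t\in\mathbb R^m$. For every $\boldsymbol\sigma\in\{\pm1\}^t$, we have $\mathrm E[\boldsymbol\sigma^\top W^{-1}\boldsymbol\sigma]\le2t$.*

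**Lemma 6.** *Let $u$ be a uniform unit vector in $\mathbb R^{m+1}$. Given $u$, let $w_0,\dots,w_t$ be independent uniform unit vectors in $u^\perp$, and put $v_i=\sigma_i\eta u+\rho w_i$. Fix $\sigma_1,\dots,\sigma_t$. The laws of $(v_0,\dots,v_t)$ for $\sigma_0=1$ and $\sigma_0=-1$ are within total variation distance $\zeta\sqrt{2mt}$.*

**Proof of Lemma 5** The quantity $1/(W^{-1})_{ii}$ is the squared distance from $w_i$ to the span of the other vectors. It equals $1$ if $t=1$, and otherwise has the $\mathrm{Beta}(\frac{m-t+1}2,\frac{t-1}2)$ law. Hence
$$\mathrm E(W^{-1})_{ii}=\frac{m-2}{m-t-1}\le2 .$$
The off-diagonal entries are then integrable, and they have mean zero by the symmetry $w_i\mapsto-w_i$. □

**Proof of Lemma 6** For $t=0$ the two laws coincide. For $t>m/2$ the bound exceeds $1$, by (8). Assume $1\le t\le m/2$.

Both laws are invariant under a common orthogonal transformation of all the vectors. Each can therefore be generated from its Gram matrix, by applying a Haar-distributed orthogonal map to a fixed configuration with that Gram matrix. So it suffices to compare the laws of the inner products
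$$\langle v_i,v_j\rangle=\eta^2\sigma_i\sigma_j+\rho^2\langle w_i,w_j\rangle.$$
For this purpose we may regard the $w_i$ as independent uniform unit vectors in $\mathbb R^m$.

Condition on $w_1,\dots,w_t$, and let $E$ be their span. Let $a\in E$ solve $\langle w_i,a\rangle=\zeta\sigma_i$ for $1\le i\le t$, so that $|a|^2=\zeta^2\boldsymbol\sigma^\top W^{-1}\boldsymbol\sigma$. Let $Y$ be the projection of $w_0$ onto $E$. The only inner products not yet fixed are
$$\langle v_i,v_0\rangle=\rho^2\langle w_i,\,Y+\sigma_0a\rangle,\qquad1\le i\le t .$$

The density of $Y$ on $E$ is proportional to $(1-|y|^2)^{(m-t-2)/2}\mathbf 1\{|y|<1\}$, which is nonincreasing in $|y|$. Thus the density of $Y+a$ dominates that of $Y-a$ on the half-space $\langle y,a\rangle\ge0$, and is dominated by it elsewhere. Their total variation distance is therefore
$$\Pr\big(|\langle w_0,a/|a|\rangle|\le|a|\big)\le\sqrt m\,|a|.$$
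Here we used that one coordinate of $w_0$ has density at most $\sqrt{m/(2\pi)}$. Averaging over $w_1,\dots,w_t$ and applying Lemma 5 with Jensen's inequality completes the proof. □

**Proof of Theorem 2** *Number of labels.* Fix $u$ and consider the two targets $\pm f_u$. With probability $(1-\tau)^n\ge e^{-2\tau n}$, no labeled point lies in cell $0$, and both targets produce the same data. They are at distance $2k^{-p/2}>2\sqrt B\varepsilon$, so no output is accurate for both. Hence $2\delta\ge e^{-2\tau n}$. Since $\delta\le1/4$,
$$n\ge\frac{\ln(1/\delta)}{4\tau}=\frac{C^2k}{4}\ln\frac1\delta.\tag{9}$$

*Total number of examples.* Reveal all $N$ labels, which can only help the learner. Draw $u$ uniformly and use the problem $(P_u,f_u)$. Draw a test point from cell $0$, and guess its sign $\sigma_0$ by the sign of $\widehat g$ there. Let $e$ be the probability of a wrong guess, given $u$ and $\widehat g$. Then
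$$\|\widehat g-f_u\|_P^2\ge\tau C^2\eta^2e=k^{-p}e\ge8B\varepsilon^2e .$$
A learner that succeeds therefore has $\mathrm E\,e\le1/8+\delta\le3/8$.

Now condition on which inputs are zero, on all cells, on all vectors $\xi$, and on the signs of the training points. This fixes the labels. If $t$ training points lie in cell $0$, the remaining observations are exactly the vectors of Lemma 6, scaled by $C$. The sign $\sigma_0$ is still uniform, so any guess errs with probability at least $(1-\zeta\sqrt{2mt})/2$. Since $\mathrm Et=\tau N$, Jensen's inequality gives
$$\frac38\ge\frac12\Big(1-\zeta\sqrt{2m\tau N}\Big).$$
Consequently,
$$N\ge\frac1{32\,m\tau\zeta^2}=\frac{C^2k^{2p+1}}{2^{2p+5}\,m^{2p-1}} .$$
Both claims now follow from (8). □

**Proof of Proposition 1** Use $(P_u,f_u)$ and identify linear functions with vectors. Since $u$ is an eigenvector with eigenvalue $k^{-p}$, we have $\|\widehat g-f_u\|_P^2\ge k^{-p}(1-\langle\widehat g,u\rangle)^2$. An accurate output must thus have $\langle\widehat g,u\rangle\ge1/2$.

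A spectral filter satisfies $\langle\widehat g,u\rangle\le|\Pi u|^2$, where $\Pi$ projects onto the span of the inputs. Success therefore implies $\mathrm E|\Pi u|^2\ge3/8$.

Suppose $t$ inputs lie in cell $0$, with first blocks $Cv_1,\dots,Cv_t$. The span of the inputs is contained in $\operatorname{span}(v_1,\dots,v_t)\times\mathbb R^{m-1}$. For $1\le t\le m/2$, this gives
$$|\Pi u|^2\le\sup_{y\ne0}\frac{\eta^2(y^\top\boldsymbol\sigma)^2}{\rho^2\,y^\top Wy}=\zeta\,\boldsymbol\sigma^\top W^{-1}\boldsymbol\sigma .$$
By Lemma 5, $\mathrm E[|\Pi u|^2\mid t]\le2\zeta t$. The same bound is trivial for $t=0$ and, by (8), for $t>m/2$. Hence $2\zeta\tau N\ge3/8$, and (8) gives the claim. □

**Proof of Proposition 2** Use the linear kernel with $x=(m^{-p/2}\xi,\ y/2)$. Here $\xi$ is uniform on $\{\pm1\}^m$, and $y$ is an independent Bernoulli variable with mean $\tau=8B\varepsilon^2$. The eigenvalues are $m^{-p}$, repeated $m$ times with eigenfunctions $\xi_j$, followed by $2B\varepsilon^2\le(m+1)^{-p}$. Also $|x|\le1$ and $\tau\le1/2$.

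The two targets $\pm x_{m+1}$ agree unless $y=1$, and their distance exceeds $2\sqrt B\varepsilon$. The argument for (9) gives $n\ge\ln(1/\delta)/(4\tau)=s^p\ln(1/\delta)/(32B)$.

For the upper bound, note that $\sum_j\lambda_j\phi_j(x)^2\le\kappa(x,x)\le1$. So **H2** holds with $d=s^p$ at every cutoff. Apply Theorem 1 with cutoff $s^2$, $\mu=s^{-2p}$, $r=1$ and $N=n$. □

## 5. Conclusions

We have determined, up to constant factors, how far the sample requirements of Ji et al. can be lowered. Their idea does yield a provable advantage over all supervised learners. The advantage appears when the eigenfunctions needed for the target accuracy are bounded but those shortly after them are unrestricted, and it is at most quadratic.

Two questions remain. One is whether both optimal sample sizes can be attained in polynomial time. The other concerns specific kernels: our example has growing dimension and repeated eigenvalues, and we do not know whether the same separation occurs for a Gaussian kernel in fixed dimension.
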